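\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\oF}{\overline{F}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\eps}{\varepsilon}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\begin{document}
\title{Optimal switches against joint overflow in the 2$\times$2 random switching model}
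\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two M/G/1 queues are fed through a random switch that splits each job between them. We ask which switch, among those with prescribed mean loads, makes it least likely that both workloads exceed large buffers. For heavy tails we assume that one source dominates and has a non-increasing, regularly varying hazard rate. The Bernoulli switch, which never splits a job, is then asymptotically optimal for Pareto and lognormal jobs, but never for Weibull jobs. If the switch may depend on the buffer size $u$, the transition is sharp: for the tail $\exp(-e^{\sqrt{\gamma\log x}})$ the Bernoulli switch is asymptotically optimal if and only if $\gamma\le\log 4$. For Weibull-type jobs we find the optimal logarithmic decay rate, which is attained by the deterministic switch or by an explicit two-point switch. When buffers and loads are not too unbalanced, we also find the exact asymptotics of the minimum. In a balanced system under Cram\'er's condition the minimum has order $u^{-1/2}e^{-\kappa u}$, and every switch attains this order except the deterministic and the Bernoulli switch.
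\end{abstract}

\section{Introduction}\label{S1}

In the $2\times2$ random switching model of Behme and Strietzel \cite{BS}, two compound Poisson sources send jobs to two servers. A switch gives a random fraction of each job to the first server and the rest to the second. Its two extreme forms are the \emph{deterministic switch}, which uses one fixed fraction per source, and the \emph{Bernoulli switch}, which routes each job whole and makes the workloads independent.

The simulations in \cite[Sec.~5.3]{BS} compare four switches with the same mean loads. The probability $\Upsilon_\wedge$ that both workloads exceed their buffers is smallest for the Bernoulli switch with Pareto jobs, and for the deterministic switch with exponential jobs. Other random switches are proposed there as a compromise. In this paper we ask which switch is best among \emph{all} switches with given mean loads, and at which tail the Bernoulli switch stops being the answer.

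It turns out that an intermediate switch can be much better than both extremes. For heavy tails we assume that one source dominates and that its hazard rate is non-increasing and regularly varying. We write its tail as $e^{-Q}$ and prove the following.
\begin{itemize}
\item If $\chi(x)=xQ'(x)\log Q(x)/Q(x)$ has upper limit below $\log2$, the Bernoulli switch is asymptotically optimal, including the constant. If its lower limit exceeds $\log 2$, a switch tuned to the buffer size gains an unbounded factor for unequal buffers, and a factor of at least two for equal buffers (Theorem \ref{thm-threshold}). This threshold lies strictly between the lognormal and the Weibull tails.
\item For Weibull-type tails the best logarithmic decay rate is attained either by the deterministic switch, or by a switch that sends some jobs whole to the server with the larger buffer and splits the others in one explicit proportion (Theorem \ref{thm-rate}). In an explicit region around the symmetric system we obtain the exact asymptotics of the minimum (Theorem \ref{thm-exact}).
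\end{itemize}
For light tails we treat the balanced system, in which loads, speeds and buffers are divided in the same ratio. There the two extreme switches are the only ones that miss the optimal order (Theorem \ref{thm-light}).

By the duality of \cite{Badila}, these are also results on how two insurers should share claims so that they are not both ruined. For a given sharing rule this probability has been studied in depth. Fixed proportions of one claim stream are treated in \cite{Avram} for light tails and in \cite{Foss} for subexponential tails. For random proportions, \cite{BS} gives the asymptotics when joint ruin is not negligible compared with the ruin of at least one insurer, and an $o$-estimate otherwise. Events caused by several regularly varying jumps are analysed in \cite{Chen,Das}. For Weibull tails, logarithmic asymptotics in terms of concave minimization problems are given in \cite{BBRZ,BRZ}, and Gantert, Prochno and Tuchel \cite{GPT} show on that scale that $k$ big jumps suffice in dimension $k$. Factors such as $u^{-1/2}$ are familiar from light-tailed hitting problems in the plane \cite{Avram,BM}.

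Different rules are compared in \cite{Cai}, where the marginal claim laws are fixed and only their dependence varies, and in \cite{Denuit}, which concerns individual ruin probabilities under linear sharing. A change of switch alters the marginals and the dependence together. We know of no earlier result on the minimum of the joint ruin probability over switches. Asymptotics for a fixed switch do not determine this minimum: near the threshold the best switch depends on the buffer size, and its gain is invisible on the logarithmic scale.

Section \ref{S2} sets up the model and the optimization problem. Heavy tails are treated in Section \ref{S3} and light tails in Section \ref{S4}. Section \ref{S5} contains examples, and all proofs are in Section \ref{S6}.

\section{The optimization problem and its dual}\label{S2}

\subsection{Admissible switches}

Source $j\in\{1,2\}$ emits jobs at Poisson rate $\lambda_j$, with i.i.d.\ positive sizes distributed as $X_j\sim F_j$. We take $\lambda_1>0$ and $\lambda_2\ge0$; if $\lambda_2=0$, everything concerning source 2 is to be ignored. Put $\be(a)=(a,1-a)^\top$. A \emph{switch} $\bA$ is given by the laws of two $[0,1]$-valued variables $A_{11},A_{12}$, the \emph{splits}. A job of size $x$ from source $j$ adds $x\be(A_{1j})$ to the workload vector, with a fresh copy of $A_{1j}$ for each job. Arrivals, sizes and splits are independent. The servers work at speeds $\bc=(c_1,c_2)^\top$.

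Fix $p_1\in(0,1)$ and $p_2\in[0,1]$, and call $\bA$ \emph{admissible} if $\EE[A_{1j}]=p_j$ for $j=1,2$. The spare capacities
\[
\mu_1=c_1-\sum_j\lambda_jp_j\EE[X_j],\qquad \mu_2=c_2-\sum_j\lambda_j(1-p_j)\EE[X_j]
\]
are the same for all admissible switches, and we assume that they are positive. The deterministic switch has $A_{1j}=p_j$, and the Bernoulli switch has $A_{1j}\in\{0,1\}$, for both $j$.

A total buffer $u$ is divided as $\bu=(u_1,u_2)^\top=u\bb$, where $b_1+b_2=1$. We number the servers so that $b_1\ge b_2>0$. With $(W_1,W_2)$ the stationary workloads, put
\[
\Upsilon^{\bA}_\wedge(u)=\PP(W_1>u_1,\,W_2>u_2),\qquad
\Upsilon^*_\wedge(u)=\inf_{\bA\text{ admissible}}\Upsilon^{\bA}_\wedge(u),\qquad
\Gamma(u)=\frac{\Upsilon^*_\wedge(u)}{\Upsilon^{\Ber}_\wedge(u)}.
\]
The infimum is taken for each $u$ separately. The Bernoulli switch is \emph{asymptotically optimal} if $\Gamma(u)\to1$.

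\subsection{The dual risk model}

Let $\bR(t)$ be the vector of work arriving in $[0,t]$, minus $t\bc$. In this context jobs are called claims. By \cite{Badila}, see also \cite[Lemma 2.1]{BS},
\begin{equation}\label{eq-dual}
\Upsilon^{\bA}_\wedge(u)=\Psi^{\bA}_\wedge(u):=\PP\Big(\sup_{t\ge0}R_i(t)>u_i\text{ for }i=1,2\Big).
\end{equation}
We recall the Pollaczek--Khinchine formula \cite[Ch.~IV.2]{AA}. The supremum of $R_i$ is a sum of i.i.d.\ ladder heights, whose number equals $k\geq 0$ with probability $(\mu_i/c_i)(1-\mu_i/c_i)^k$ and whose tail at $x$ is
\begin{equation}\label{eq-ladder}
\frac1{c_i-\mu_i}\sum_j\lambda_j\EE\big[(X_je_i(A_{1j})-x)^+\big].
\end{equation}
A geometric sum of subexponential terms has a tail equivalent to that of one term times the mean number of terms \cite[Ch.~X.2]{AA}.

\subsection{Further notation}

We abbreviate $X=X_1$, $F=F_1$, $A=A_{11}$ and $p=p_1$. Independent copies of $(X,A)$ are written $(X',A')$ or $(X^{(k)},A^{(k)})$. Further $\oF=1-F$, $\oF_I(x)=\int_x^\infty\oF(y)\diff y$, and
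\[
\ell(a)=\max\Big\{\frac{b_1}{a},\frac{b_2}{1-a}\Big\}\in[1,\infty],
\]
so that a single job with split $a$ needs size $\ell(a)u$ to fill both buffers. Inequalities between vectors hold componentwise. The letters $c,C$ without index denote positive constants that may change from line to line, and estimates are meant for large $u$.

\section{The heavy-tailed case}\label{S3}

Let $Q=-\log\oF$. We use the following assumption.
\begin{itemize}
\item[(H)] On some interval $[x_0,\infty)$ the hazard rate $q=Q'$ exists and is continuous and non-increasing. It is regularly varying with index $\beta-1$ for some $\beta\in[0,1)$, and $xq(x)\to\infty$. Source 2 is lighter, in the sense that $-\log\oF_2(x)/Q(x)\to\infty$.
\end{itemize}
The conditions on $F$ hold for Weibull laws of shape $\beta\in(0,1)$, and with $\beta=0$ for lognormal laws. They imply that the integrated tail distribution is subexponential \cite[Lemma 1.4.6]{EKM}. So, as in \cite[Sec.~5.1]{BS}, independence of the workloads gives
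\begin{equation}\label{eq-bern}
\Upsilon_\wedge^{\Ber}(u)\sim\frac{\lambda_1^2\,p(1-p)}{\mu_1\mu_2}\,\oF_I(u_1)\oF_I(u_2).
\end{equation}

\subsection{Results in the risk context}\label{S3a}

Our tool is a reduction to at most two large claims, in the spirit of \cite{BBRZ,GPT}. We need it with relative error $o(1)$ and uniformly in the switch.

Fix $\delta\in(0,1)$. For $s>0$ let $G_n(s)$ be the set of all $(t_k,a_k,x_k)_{k\le n}$ with $0<t_1<\dots<t_n$, $a_k\in[0,1]$ and $x_k>\delta u$, for which $t_n$ is the first time by which both coordinates of the path
\[
t\mapsto\sum_{k:\,t_k\le t}x_k\be(a_k)-t\bmu
\]
have exceeded their levels $b_1s$ and $b_2s$. Put
\[
\pi_n=\prod_{k=1}^n\lambda_1\diff t_k\,\PP(A\in\diff a_k)\,F(\diff x_k),\qquad J_n=\pi_n(G_n(u)).
\]

\begin{proposition}\label{prop-two}
Assume (H). For every sufficiently small $\delta>0$,
\[
\Psi^{\bA}_\wedge(u)=(1+o(1))(J_1+J_2)\quad\text{as }u\to\infty,
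\]
uniformly over all admissible switches.
\end{proposition}

\subsection{Results in the switch context}\label{S3b}

Our first theorem locates the tail at which splitting starts to pay. It is stated in terms of
\[
\chi(x)=\frac{xq(x)}{Q(x)}\log Q(x),
\]
which tends to $0$ for lognormal laws and to $\infty$ whenever $\beta>0$.

\begin{theorem}[Threshold for the Bernoulli switch]\label{thm-threshold}
Assume (H).
\begin{enumerate}
\item[(a)] If $\limsup_{x\to\infty}\chi(x)<\log2$, or if $\chi(x)=\log 2$ for all large $x$, then $\Gamma(u)\to1$.
\item[(b)] If $\liminf_{x\to\infty}\chi(x)>\log2$ and $b_1>b_2$, then $\Gamma(u)\to0$.
\item[(c)] If $\liminf_{x\to\infty}\chi(x)>\log2$ and $b_1=b_2$, then
\[
\limsup_{u\to\infty}\Gamma(u)\le\frac{2\mu_1\mu_2}{(\mu_1+\mu_2)^2}\le\frac12 .
\]
If in addition $\beta=0$ or $p=1/2$, then $\Gamma(u)\to2\mu_1\mu_2/(\mu_1+\mu_2)^2$.
\end{enumerate}
Also $\Gamma(u)\to1$ if, instead of (H), $\oF$ is regularly varying with index $-\alpha<-1$ and $\oF_2=o(\oF)$.
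\end{theorem}

\begin{remark}
Here is a heuristic for the number $\log2$. Let a fraction $\eps$ of a job leak to the other server. This is felt only if $\eps u$ exceeds the typical overshoot $1/q(u)$, which roughly means $\eps>1/Q(u)$. But a single job of size $u/\eps$ now fills both buffers, and this is less likely than two jobs of size $u$ only if $Q(u/\eps)>2Q(u)$. Since $Q(uQ(u))\approx e^{\chi(u)}Q(u)$, both requirements can be met when $\chi>\log 2$. For $\beta=0$ the improving switches in our proof depend on $u$, whereas for $\beta>0$ fixed switches already beat the Bernoulli switch.
\end{remark}

For $\beta>0$ we can name an optimal switch. Put $h(w)=w^\beta+(1-w)^\beta$ and
\[
I_*=\max_{0\le a\le b_1-b_2}\min\Big\{\Big(\frac{b_1}{a}\Big)^\beta,\ h\Big(\frac{b_2}{1-a}\Big)\Big\},\qquad \varrho=1-2^{1-1/\beta}.
\]
The first function in the minimum is strictly decreasing and the second strictly increasing, so there is a unique maximizer $a_*$. If $b_2\ge\varrho b_1$, then $a_*=b_1-b_2$ and $I_*=2^{1-\beta}$. Otherwise $a_*$ is the point where the two functions cross.

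\begin{theorem}[Optimal decay rate]\label{thm-rate}
Assume (H) with $\beta>0$. Then
\[
\lim_{u\to\infty}\frac{-\log\Upsilon^*_\wedge(u)}{Q(u)}=\max\{\ell(p)^\beta,I_*\}.
\]
If $\ell(p)^\beta\ge I_*$, the deterministic switch attains this rate. Otherwise $a_*<p$, and the rate is attained by every admissible switch with $A\in\{a_*,1\}$.
\end{theorem}

The deterministic switch has rate $\ell(p)^\beta$. The Bernoulli switch has rate $h(b_2)$, which is less than $I_*$ whenever $b_1>b_2$. Thus on an open set of parameters the two-point switch is better than both by a factor $e^{cQ(u)}$. Its support does not depend on $p$ or on the speeds.

To state the exact asymptotics, let
\[
K(r)=\frac{\lambda_1^2}{4(\mu_1+\mu_2)^2}\cdot\frac{r^2-(p-b_1)^2}{r^3}.
\]

\begin{theorem}[Exact asymptotics of the minimum]\label{thm-exact}
Assume (H) with $\beta>0$, and let $b_2>\varrho b_1$ and $-\varrho b_1<p-b_1<\varrho b_2$. Then
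\[
\Upsilon^*_\wedge(u)\sim\min\{K(\varrho b_1),K(b_2)\}\;\oF_I(u/2)^2 .
\]
For fixed $r\in(\varrho b_1,b_2)$, an admissible switch with $A\in\{b_1-r,b_1+r\}$ satisfies $\Upsilon^{\bA}_\wedge(u)\sim K(r)\oF_I(u/2)^2$.
\end{theorem}

Outside this region we determine the minimum for $\beta>0$ only on the logarithmic scale.

\section{The light-tailed case}\label{S4}

In this section we consider a balanced system under Cram\'er's condition.
\begin{itemize}
\item[(L)] We have $p_1=p_2=b_1=c_1/(c_1+c_2)$. There are $\kappa'>\kappa>0$ such that $\EE[e^{\kappa'X_j}]<\infty$ for both $j$ and $\sum_j\lambda_j(\EE[e^{\kappa X_j}]-1)=(c_1+c_2)\kappa$.
\end{itemize}
The first condition holds for two identical, equally loaded servers with equal buffers. The process $R=R_1+R_2$ does not depend on the switch, and the Cram\'er--Lundberg approximation \cite[Thm.~IV.5.3]{AA} gives $\PP(\sup_tR(t)>u)\sim C_0e^{-\kappa u}$ with $C_0>0$.

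\begin{theorem}\label{thm-light}
Assume (L). Then $\Upsilon^*_\wedge(u)$ is bounded above and below by positive multiples of $u^{-1/2}e^{-\kappa u}$ as $u\to\infty$. The same holds for $\Upsilon^{\bA}_\wedge(u)$ for every fixed admissible switch except two: $e^{\kappa u}\Upsilon^{\bA}_\wedge(u)$ tends to $C_0$ for the deterministic switch and to $C_0^2$ for the Bernoulli switch.
\end{theorem}

The ranking observed in \cite{BS} for an unbalanced system with exponential jobs therefore does not extend to balanced systems.

\section{Examples}\label{S5}

\subsection{Tails between lognormal and Weibull}

Let $\oF(x)=\exp(-e^{\sqrt{\gamma\log x}})$ for large $x$, with $\gamma>0$, and let source 2 be lighter as in (H). Then (H) holds with $\beta=0$, and $\chi(x)=\gamma/2$. By Theorem \ref{thm-threshold}, the Bernoulli switch is asymptotically optimal if and only if $\gamma\le\log4$, whatever the loads, speeds and buffer proportions.

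\subsection{Identical servers}

Let $b_1=p=1/2$ and $\mu_1=\mu_2$, and assume (H) with $\beta>0$. For $A$ uniform on $\{\eps,1-\eps\}$ with fixed $0<\eps<2^{-1/\beta}$, Theorem \ref{thm-exact} and \eqref{eq-bern} give
\[
\frac{\Upsilon^{\bA}_\wedge(u)}{\Upsilon^{\Ber}_\wedge(u)}\to\frac1{2(1-2\eps)}.
\]
So a small leak nearly halves the probability of joint overflow, and asymptotically no switch does more than halve it. The leak keeps both servers busy from the arrival of the first of the two large jobs.

\subsection{A comparison of different switches}

The Weibull example in \cite[Sec.~5.2]{BS} has shapes $1/3$ and $1/2$ for the two sources, $p=0.4$ and $b_1=0.8$. Here $a_*\approx0.219$. Formula \eqref{eq-fixedrate} below gives the following limits of $-\log\Upsilon^{\bA}_\wedge(u)/Q(u)$.
\begin{center}
\begin{tabular}{cccc}
any Beta switch & deterministic & Bernoulli & optimal\\\hline
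$1$ & $1.260$ & $1.513$ & $1.541$
\end{tabular}
\end{center}
The optimal switch sends about $23\%$ of the jobs of source 1 whole to the first server and splits the others roughly as $22:78$. The rate $1$ of the Beta switches is the worst possible.

\section{Proofs}\label{S6}

By \eqref{eq-dual} we may work with $\Psi_\wedge=\Psi^{\bA}_\wedge(u)$ throughout.

\subsection{Proofs for Section \ref{S3a}}

We first collect consequences of (H). By Karamata's theorem \cite{BGT}, $Q$ is regularly varying with index $\beta$ and $xq(x)/Q(x)\to\beta$. After enlarging $x_0$, the function $Q(x)/x$ decreases on $[x_0,\infty)$, so $Q$ is subadditive as well as concave there. Let $f=qe^{-Q}$ be the density on this interval. From $xq(x)\to\infty$ we get $\log x=o(Q(x))$ and $\oF(rx)=o(\oF(x))$ for $r>1$, hence also $\oF_I(rx)=o(\oF_I(x))$. Integrating $\oF=f/q$ over $[x,rx]$ and letting $r\downarrow1$ gives
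\[
\oF_I(x)\sim\oF(x)/q(x)=e^{-(1+o(1))Q(x)}.
\]
On $\{X>x_0\}$ the variable $Q(X)$ has density $e^{-y}$, so $\EE[(1+X)^ne^{sQ(X)}]<\infty$ for $s<1$. Markov's inequality yields, for fixed $n$,
\begin{equation}\label{eq-cost}
\EE\Big[\Big(\sum_{k\le n}X^{(k)}\Big)^n;\ \sum_{k\le n}Q(X^{(k)})\ge y\Big]\le e^{-(1-o(1))y},\qquad y\to\infty.
\end{equation}
We call $\sum_kQ(x_k)$ the \emph{cost} of a family of claims. On $G_n(u)$ we have $t_n\le\sum_kx_k/\min_i\mu_i$ and $\sum_kx_k\be(a_k)>\bu$. So for any condition $B$ on sizes and splits,
\begin{equation}\label{eq-Gbound}
\pi_n(G_n(u)\cap B)\le C\,\EE\Big[\Big(\sum_kX^{(k)}\Big)^n;\ \min_kX^{(k)}>\delta u,\ \sum_kX^{(k)}\be(A^{(k)})>\bu,\ B\Big].
\end{equation}
Finally, considering two claims in the time interval $[0,1]$ gives
\begin{equation}\label{eq-twolow}
\Psi_\wedge\ge c\,\PP\big(X\be(A)+X'\be(A')>\bu+\bc\big).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop-two}]
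All estimates in this proof are uniform over admissible switches. Since $\PP(A\ge p/2)\ge p/2$, and likewise for $1-A$, \eqref{eq-twolow} gives $\Psi_\wedge\ge c\oF(Cu)^2\ge e^{-L_0Q(u)}$ for some $L_0$. If $\beta=0$ we take $L_0=5/2$. Call a quantity \emph{negligible} if it is $o(e^{-L_0Q(u)})$.

Fix $L>2L_0$ with $L\min_i(\mu_i/2)^\beta>L_0$, and let $\delta$ satisfy $\delta^{\beta-1}>8L/b_2$. Define $T$ by $Q(T)=LQ(u)$, so that $\log T=o(Q(u))$. Call a claim \emph{large} if its size exceeds $\delta u$. Let $E$ be the condition that the cost is at most $LQ(u)$. It allows at most $N=\lceil2L\delta^{-\beta}\rceil$ large claims. By \eqref{eq-cost} and \eqref{eq-Gbound}, $\pi_n(G_n(u)\setminus E)$ is negligible for each fixed $n$.

\emph{Step 1: small claims.} We use the classical truncation method; see e.g.\ \cite{DDS}. Let $\tilde\bR$ be $\bR$ with the large claims of both sources removed. For $\nu\in(0,1/2)$ put
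\[
\Delta=\max_i\ b_i^{-1}\sup_{t\ge0}\big(|\tilde R_i(t)+\mu_it|-\nu\mu_it\big).
\]
This variable is independent of the large claims. The process $\tilde R_i(t)+\mu_it$ is a martingale with variance at most $Ct$, plus a drift $o(1)t$. Kolmogorov's inequality on the intervals $[0,2^ky]$, $k\ge0$, gives $\PP(\Delta>y)\le C/y$, with $C$ depending on $\nu$.

Let $\theta=4LQ(u)/(b_2u)$, which tends to $0$. As $Q(x)/x$ decreases, the choice of $\delta$ gives $\theta x\le Q(x)/2$ on $[x_0,\delta u]$. Hence $\EE[X_j^2e^{\theta X_j};X_j\le\delta u]$ is bounded, and
\[
\log\EE\big[e^{\pm\theta(\tilde R_i(1)+\mu_i)}\big]\le o(\theta)+C\theta^2\le\theta\nu\mu_i .
\]
The maximal inequality for the corresponding supermartingales gives $\PP(Q(u)\Delta/u>y)\le4e^{-4Ly}$. Since $Q(u)\Delta/u\to0$ in probability, it follows that
\begin{equation}\label{eq-Delta}
\EE\big[e^{2LQ(u)\Delta/u}\big]\to1,\qquad\text{and }\PP(\Delta>u/2)\text{ is negligible.}
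\end{equation}

\emph{Step 2: scaling.} For $r\in[1,2]$, let $\Phi_r$ multiply all times and sizes by $r$. It maps $G_n(s)$ into $G_n(rs)$. For $x>\delta u$ we have $Q(rx)\le rQ(x)$ and $r^2q(rx)\ge(1-o(1))q(x)$, uniformly in $r$ and $x$. A change of variables gives
\begin{equation}\label{eq-scale}
\pi_n(G_n(s)\cap E)\le(1+o(1))\,e^{(r-1)LQ(u)}\,\pi_n\big(\Phi_r(G_n(s)\cap E)\big).
\end{equation}
Replacing $\bmu$ by $(1\pm\nu)\bmu$ in the definition of $G_n$ only rescales time, so it multiplies these measures by $(1\pm\nu)^{-n}$.

\emph{Step 3: upper bound.} The following three events have negligible probability.
\begin{itemize}
\item Some $R_i$ is positive after time $T$. Then $\sup_t(R_i(t)+\mu_it/2)>\mu_iT/2$. This supremum is a geometric sum whose parameter does not depend on the switch, and by \eqref{eq-ladder} its terms have tail at most $\min\{1,C\oF_I\}$. So the probability is at most $C\oF_I(\mu_iT/2)$, which is negligible by the choice of $L$.
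\item Source 2 has a large claim in $[0,T]$. The probability is at most $\lambda_2T\oF_2(\delta u)$.
\item The large claims of source 1 in $[0,T]$ violate $E$. By the exponential Markov inequality with parameter $1/2$, the probability is at most $e^{-LQ(u)/2}\exp(2\lambda_1Te^{-Q(\delta u)/2})$.
\end{itemize}
Suppose that none of them occurs, that $\Delta\le u/2$, and that both components are ruined. Then, for some $n\le N$, the first $n$ large claims form a point of $G_n(u-\Delta)\cap E$, defined with drift $(1-\nu)\bmu$. The expected number of $n$-tuples of claims in a set is its $\pi_n$-measure. Condition on $\Delta$, apply \eqref{eq-scale} with $r=u/(u-\Delta)\le1+2\Delta/u$, and use \eqref{eq-Delta}. Up to a negligible term this gives
\[
\Psi_\wedge\le(1+o(1))(1-\nu)^{-N}\sum_{n\le N}J_n .
\]

\emph{Step 4: lower bound.} Fix $y>0$. Both components are ruined if $\Delta\le y$ and the first $n$ large claims of source 1 lie in $G_n(u+y)$, defined with drift $(1+\nu)\bmu$. These events are disjoint for $n=1,2$. The first $n$ large claims have law $e^{-\lambda_1\oF(\delta u)t_n}\pi_n$. Restrict to $\Phi_r(G_n(u)\cap E)$ with $r=1+y/u$. There $t_n\le CT$, so the exponential factor tends to $1$. By \eqref{eq-scale}, up to a negligible term,
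\[
\Psi_\wedge\ge(1-o(1))(1-C/y)(1+\nu)^{-2}(J_1+J_2).
\]

\emph{Step 5: three or more claims.} We show $J_n=o(\Psi_\wedge)$ for $3\le n\le N$. Letting $u\to\infty$, then $y\to\infty$ and then $\nu\to0$ completes the proof.

If $\beta=0$, the cost of three large claims is at least $(3-o(1))Q(u)$, so $J_n$ is negligible. Let $\beta>0$. On $E$ we have $z_k:=x_k/u\in[\delta,M]$ with $M=(2L)^{1/\beta}$. Condition on the splits $a_1,\dots,a_n$ and consider the polyhedron $P=\{z\ge0:\sum_kz_k\be(a_k)\ge\bb\}$. We may assume that it meets $[\delta,M]^n$. The concave increasing function $\sum_kz_k^\beta$ attains its minimum $I\le nM^\beta$ on $P$ at a vertex $z^*$. All coordinates of $z^*$ vanish except at most two, say those with indices $k$ and $l$.

As $n\ge3$, there is $w\in\mathbb R^n$ with $\sum_jw_j\be(a_j)=0$ and $\|w\|_\infty=\delta/2$. For $z\in P\cap[\delta,M]^n$, both $z+w$ and $z-w$ lie in $P$. Strict concavity gives $\sum_jz_j^\beta\ge I+3\zeta$, where $\zeta>0$ depends only on $\beta$, $\delta$ and $M$.

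Now $Q(zu)/Q(u)\to z^\beta$ uniformly on bounded subsets of $[0,\infty)$. So by \eqref{eq-cost}, the expectation in \eqref{eq-Gbound} with $B=E$, given the splits, is at most $e^{-(I+2\zeta)Q(u)}$. On the other hand,
\[
\PP\big(X^{(k)}\be(a_k)+X^{(l)}\be(a_l)>\bu+\bc\big)\ge\oF(z_k^*(u+C))\,\oF(z_l^*(u+C))\ge e^{-(I+\zeta)Q(u)} .
\]
Summing over the pairs $k<l$, averaging over the splits and using \eqref{eq-twolow}, we obtain $\pi_n(G_n(u)\cap E)\le Ce^{-\zeta Q(u)}\Psi_\wedge$.
\end{proof}

\subsection{Proofs for Section \ref{S3b}}

For $a<b_1<a'$ put $w(a,a')=(a'-b_1)/(a'-a)$. This is the weight $w$ for which $w\be(a)+(1-w)\be(a')=\bb$.

\begin{proof}[Proof of Theorem \ref{thm-rate}]
Let $I(a,a')$ be the infimum of $z^\beta+z'^\beta$ over $z,z'\ge0$ with $z\be(a)+z'\be(a')\ge\bb$. For $a\le a'$, inspection of the vertices gives
\[
I(a,a')=\begin{cases}\min\{\ell(a)^\beta,\ell(a')^\beta,h(w(a,a'))\},&a<b_1<a',\\ \min\{\ell(a)^\beta,\ell(a')^\beta\},&\text{otherwise.}\end{cases}
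\]
Let $u_m\to\infty$, and let $\bA_m$ be admissible switches whose splits for source 1 converge in law to $A_\infty$. If $a,a'$ lie in the support of $A_\infty$, then
\begin{equation}\label{eq-ldlow}
\limsup_m\frac{-\log\Psi_\wedge^{\bA_m}(u_m)}{Q(u_m)}\le I(a,a').
\end{equation}
Indeed, a feasible pair $(z,z')$ multiplied by $1+\eta$ is strictly feasible for all splits near $(a,a')$, and such splits have probability bounded away from zero. Apply \eqref{eq-twolow} and let $\eta\downarrow0$. For a fixed switch, Proposition \ref{prop-two}, \eqref{eq-cost} and \eqref{eq-Gbound} give the matching bound, so that
\begin{equation}\label{eq-fixedrate}
\frac{-\log\Psi_\wedge^{\bA}(u)}{Q(u)}\to\inf_{a,a'\in\operatorname{supp}A}I(a,a').
\end{equation}

Every sequence of admissible switches has a subsequence as above. Since $\EE[A_\infty]=p$, the support of $A_\infty$ contains points $a\le p\le a'$. We claim that $I(a,a')\le\max\{\ell(p)^\beta,I_*\}$. If $a<b_1<a'$ fails, one of $a,a'$ lies between $p$ and $b_1$, and so $I(a,a')\le\ell(p)^\beta$. Now let $a<b_1<a'$. If $I_*=2^{1-\beta}$, use $h\le2^{1-\beta}$. Otherwise $I_*=(b_1/a_*)^\beta=h(b_2/(1-a_*))$. For $a\ge a_*$ we then have $\ell(a)^\beta\le I_*$. For $a<a_*$ we have $w(a,a')\le b_2/(1-a_*)\le1/2$, so $h(w(a,a'))\le I_*$. This proves the claim, and by \eqref{eq-ldlow} no sequence of switches has a larger rate.

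By \eqref{eq-fixedrate}, the deterministic switch has rate $\ell(p)^\beta$. If $\ell(p)^\beta<I_*\le(b_1/a_*)^\beta$, then $p>a_*$. So there is a law on $\{a_*,1\}$ with mean $p$, and its rate is $I(a_*,1)=I_*$.
\end{proof}

For the remaining proofs put $\omega(s)=\log Q(e^s)$, and note that
\begin{equation}\label{eq-omega}
(\omega^2)'(s)=2\chi(e^s).
\end{equation}

\begin{lemma}\label{lem-super}
Assume (H) and $\liminf\chi>\log2$. Then $uq(u)\ge cQ(u)/\log Q(u)$, and for large $y$
\begin{equation}\label{eq-finecost}
\pi_2\big(G_2(u)\cap\{\text{cost}\ge y\}\big)\le\exp(-y+C\log^2y).
\end{equation}
Moreover there is $\vartheta\in(0,1)$ such that $\eps=Q(u)^{-\vartheta}$ satisfies $Q(u/\eps)\ge(2+c)Q(u)$.
\end{lemma}

\begin{proof}
The first claim follows from the definition of $\chi$. By \eqref{eq-omega}, $\log x\le C\log^2Q(x)$ for large $x$. On $\{X,X'>x_0\}$ the cost $Q(X)+Q(X')$ has density at most $ye^{-y}$. So \eqref{eq-finecost} follows from \eqref{eq-Gbound}. Finally choose $\chi_0<\liminf\chi$ and $\vartheta\in(0,1)$ with $\vartheta\chi_0>\log2$. With $\omega=\log Q(u)$, \eqref{eq-omega} gives
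\[
\log Q(u/\eps)\ge\sqrt{\omega^2+2\chi_0\vartheta\omega}=\omega+\vartheta\chi_0-o(1).\qedhere
\]
\end{proof}

We next describe $J_2$ more closely. For two claims $(a,x)$ and $(a',x')$ put
\[
\bS=x\be(a)+x'\be(a'),\qquad \tau=\min_i\,(S_i-u_i)^+/\mu_i .
\]
For either order of the two claims, consider the set of $(t_1,t_2)$ that give a point of $G_2(u)$. If $x,x'\in(\delta u,u)$, no claim ruins both components alone, so this set has area at least $\tau^2/2$. If moreover $x\be(a)\le\bu$ and $x'\be(a')\le\bu$, the area equals $\tau^2/2$.

Write $v=u/2$, $\by=q(v)(\bS-\bu)$ and $|\by|=y_1+y_2$. For $a<a'$ and $\by\geq0$,
\begin{equation}\label{eq-subst}
\frac{\tau^2}2\diff x\diff x'=\frac{\min_i(y_i/\mu_i)^2}{2(a'-a)q(v)^4}\diff\by,\qquad
\int_{[0,\infty)^2}\frac{\min_i(y_i/\mu_i)^2}{2}e^{-|\by|}\diff\by=\frac1{(\mu_1+\mu_2)^2}.
\end{equation}
A law on $\{b_1-r,b_1+r\}$ with mean $p$ has masses whose product is $(r^2-(p-b_1)^2)/(4r^2)$. Multiplying by $2\lambda_1^2$, for the two orders, and by $1/(2r(\mu_1+\mu_2)^2)$ gives $K(r)$. For $\beta=0$ we set $\varrho=1$.

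\begin{lemma}\label{lem-upper}
Assume (H), and let the switch be admissible with $A\in\{b_1-r,b_1+r\}$. Suppose that either
\begin{enumerate}
\item[(i)] $\beta>0$, and $r$ is fixed with $\max\{\varrho b_1,|p-b_1|\}<r<b_2$; or
\item[(ii)] $\beta=0$, $b_1=b_2$, $\liminf\chi>\log2$, and $r=1/2-\eps$ with $\eps$ from Lemma \ref{lem-super}.
\end{enumerate}
Then $\Psi_\wedge\le(1+o(1))K(r)\oF_I(v)^2$.
\end{lemma}

\begin{proof}
Put $a=b_1-r$ and $a'=b_1+r$, so that $v\be(a)+v\be(a')=\bu$. Lemma \ref{lem-super} applies in both cases. All entries of $\be(a)$ and $\be(a')$ are at least $Q(u)^{-\vartheta}$, and
\begin{equation}\label{eq-safe}
\min\{Q(\ell(a)u),Q(\ell(a')u)\}\ge(2+c)Q(v).
\end{equation}
In case (i) this holds because $\ell(a')\ge\ell(a)>2^{1/\beta-1}$. In case (ii) it follows from Lemma \ref{lem-super} and slow variation of $Q$. By \eqref{eq-cost}, \eqref{eq-Gbound} and \eqref{eq-safe}, $J_1=o(\oF_I(v)^2)$.

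Let $\Lambda=\log^3Q(u)$. By \eqref{eq-finecost}, pairs of cost above $2Q(v)+\Lambda$ contribute $o(\oF_I(v)^2)$ to $J_2$. By subadditivity and \eqref{eq-safe}, this covers all pairs with equal splits. It remains to consider pairs $(a,x),(a',x')$ with $\bS\ge\bu$ and $Q(x)+Q(x')\le2Q(v)+\Lambda$.

Suppose that $x'=v-z$ with $z>0$. Then $\bS\ge\bu$ forces $x\ge v+kz$, where $k=a'/a$ and $v+kv=\ell(a)u$. The function $\psi(z)=Q(v+kz)+Q(v-z)-2Q(v)$ is concave on $[0,v-x_0]$. It vanishes at $0$, and $\psi(v-x_0)\ge cQ(v)$ by \eqref{eq-safe}. Therefore
\[
\Lambda\ge\psi(z)\ge cQ(v)z/v\ge cq(v)z.
\]
The same argument applies to $x$, so $\min\{x,x'\}\ge v-C\Lambda/q(v)$. By Lemma \ref{lem-super},
\begin{equation}\label{eq-window}
\Lambda/q(v)=o\big(vQ(u)^{-\vartheta}\big).
\end{equation}
In particular $q(\cdot)\sim q(v)$ within distance $O(\Lambda/q(v))$ of $v$. The bound on the cost now gives $\max\{x,x'\}\le v+C\Lambda/q(v)$ as well.

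By \eqref{eq-window}, $x\be(a)=\bu-v\be(a')+(x-v)\be(a)\le\bu$, and likewise $x'\be(a')\le\bu$. So the set of times has area $\tau^2/2$. The numbers $q(v)(x-v)$ and $q(v)(x'-v)$ are $O(|\by|)$ and add up to $|\by|$. Hence, uniformly,
\[
f(x)f(x')=(1+o(1))\,q(v)^2\,\oF(v)^2e^{-(1+o(1))|\by|}.
\]
Now \eqref{eq-subst} and Proposition \ref{prop-two} give the claim.
\end{proof}

The next lemma shows that only switches close to those of Lemma \ref{lem-upper} can compete with them.

\begin{lemma}\label{lem-lower}
Assume (H) and $-\varrho b_1<p-b_1<\varrho b_2$. Let $u_m\to\infty$, and let $\bA_m$ be admissible switches whose splits for source 1 converge in law to $A_\infty$. Suppose that $\Psi_\wedge^{\bA_m}(u_m)/\oF_I(u_m/2)^2\to K_\infty<\infty$. Then $A_\infty$ has support $\{b_1-r,b_1+r\}$ for some $r\in[\varrho b_1,b_2]$, and $K_\infty\ge K(r)$.
\end{lemma}

\begin{proof}
We drop the index $m$. On the interval $U=(b_1-\varrho b_1,b_1+\varrho b_2)$ the function $\ell$ is finite and $(2\ell)^\beta<2$. If the support of $A_\infty$ met $U$, a single claim in $[0,1]$ would give $\Psi_\wedge\ge e^{-(2-c)Q(v)}$, contradicting $K_\infty<\infty$. So the support avoids $U$. As $p\in U$, it has points on both sides of $U$.

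Let $w_0=\varrho b_2/2$ and take $\delta<w_0$ in Proposition \ref{prop-two}. Consider splits $a\le b_1-w_0$ and $a'\ge b_1+w_0$, so that $w=w(a,a')\in[w_0,1-w_0]$, and let $\by\in[0,M]^2$ with $M$ fixed. The corresponding sizes are $x=wu+O(1/q(v))$ and $x'=(1-w)u+O(1/q(v))$, which lie in $(\delta u,u)$. Regular variation gives
\[
q(x)q(x')\sim(4w(1-w))^{\beta-1}q(v)^2\ge q(v)^2.
\]
With $\bar x=(x+x')/2$, concavity gives $2Q(\bar x)\le2Q(v)+|\by|$. Hence, uniformly in $a,a',\by$,
\[
f(x)f(x')\ge(1-o(1))\,q(v)^2\,\oF(v)^2e^{-|\by|+V},\qquad V=\int_0^{|x-x'|/2}\big(q(\bar x-s)-q(\bar x+s)\big)\diff s .
\]
Here $V\ge0$. If $|w-1/2|$ is bounded away from zero, regular variation gives $V\ge c\,uq(u)\to\infty$.

Insert this bound in \eqref{eq-subst} and integrate over neighbourhoods of two support points $a<b_1<a'$. Since $K_\infty<\infty$, every such pair has $w(a,a')=1/2$. So the support is $\{b_1-r,b_1+r\}$. It avoids $U$ and lies in $[0,1]$, whence $\varrho b_1\le r\le b_2$. Finally use $V\ge0$, shrink the neighbourhoods and let $M\to\infty$. This gives $K_\infty\ge K(r)$.
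\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-exact}]
The assumptions imply $|p-b_1|<\varrho b_1$. By Lemma \ref{lem-upper} and continuity of $K$, the upper limit of $\Upsilon_\wedge^*(u)/\oF_I(v)^2$ is at most the minimum of $K$ on $[\varrho b_1,b_2]$. For the lower limit, choose $u_m$ and $\bA_m$ that realize it, pass to a weakly convergent subsequence and apply Lemma \ref{lem-lower}. The derivative $K'(r)$ has the sign of $3(p-b_1)^2-r^2$, so the minimum is attained at an endpoint. The last assertion follows from the two lemmas applied to a fixed switch.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-threshold}]
(a) Here $\beta=0$. Put $\omega=\log Q(u)$ and $\eps=\sqrt\omega/Q(u)$. Then $\eps uq(u)=\chi(u)/\sqrt\omega\to0$, and so
\begin{equation}\label{eq-insens}
\oF_I(u_i/(1-\eps))\sim\oF_I(u_i),\qquad i=1,2.
\end{equation}
We divide the admissible switches into two classes.

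First let $\PP(\eps\le A\le1-\eps)<\eps$. Then $\PP(A>1-\eps)\ge p-2\eps$. The first component is ruined if one of its ladder heights exceeds $u_1$. By \eqref{eq-ladder}, this has probability $m/(1+m)$, where
\[
m=\frac1{\mu_1}\sum_j\lambda_j\EE[(A_{1j}X_j-u_1)^+]\ge\frac{\lambda_1}{\mu_1}(p-2\eps)(1-\eps)\,\oF_I\Big(\frac{u_1}{1-\eps}\Big).
\]
The same bound holds for the second component, with $1-p$, $\mu_2$ and $u_2$. Both ruin events are increasing in the Poisson configuration of claims, so they are positively correlated by the Harris--FKG inequality \cite[Thm.~20.4]{LP}. With \eqref{eq-insens} and \eqref{eq-bern} we get $\Psi_\wedge\ge(1-o(1))\Upsilon_\wedge^{\Ber}(u)$, uniformly in this class.

Now let $\PP(\eps\le A\le1-\eps)\ge\eps$, and put $C_1=1+c_1+c_2$. A claim in $[0,u]$ with such a split and size above $C_1u/\eps$ ruins both components. Hence
\begin{equation}\label{eq-giant}
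\Psi_\wedge\ge c\,u\eps\,\oF(C_1u/\eps).
\end{equation}
If $\chi\le\chi_0$ eventually, with $\chi_0>0$, then \eqref{eq-omega} gives
\[
\log Q(C_1u/\eps)\le\omega+\frac{\chi_0}{\omega}\Big(\omega-\frac12\log\omega+\log C_1\Big).
\]
On the other hand, \eqref{eq-bern} and $uq(u)=O(Q(u)/\omega)$ give
\[
-\log\Upsilon_\wedge^{\Ber}(u)\ge2Q(u)-O\big(Q(u)/\omega+\log u\big).
\]
If $\chi_0<\log2$, then $Q(C_1u/\eps)\le(2-c)Q(u)$. If $\chi=\log2$ eventually, then $Q(C_1u/\eps)\le2Q(u)-cQ(u)(\log\omega)/\omega$ and $\log u=O(\omega^2)$. In both cases the right-hand side of \eqref{eq-giant} divided by $\Upsilon_\wedge^{\Ber}(u)$ tends to infinity. Since $\Gamma\le1$, this proves (a).

For regularly varying $\oF$ use the same argument with $\eps=1/\log u$. Relations \eqref{eq-bern} and \eqref{eq-insens} remain valid. The right-hand side of \eqref{eq-giant} is $u^{1-\alpha+o(1)}$, while $\Upsilon_\wedge^{\Ber}(u)=u^{2-2\alpha+o(1)}$.

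(b) For $\beta>0$ the claim follows from Theorem \ref{thm-rate}, since $I_*>h(b_2)$. Let $\beta=0$. Take $\eps$ from Lemma \ref{lem-super}, an admissible switch with $A\in\{\eps,1\}$, and $\delta<b_2$. A single claim, or a pair with equal splits, that ruins both components has cost at least $Q(u_1/\eps)\ge(2+c)Q(u)$. A ruining pair of large claims $(1,x),(\eps,x')$ lies in the polyhedron
\[
\{x\ge\delta u,\quad x+\eps x'\ge u_1,\quad(1-\eps)x'\ge u_2\},
\]
on which the concave increasing cost is minimal at a vertex. At the vertex $(\delta u,(u_1-\delta u)/\eps)$ the cost is at least $(2+c)Q(u)$. The other vertex is $(u_1-z,u_2+z)$ with $z=\eps u_2/(1-\eps)$. There the cost exceeds $Q(u_1)+Q(u_2)$ by at least
\[
z\big(q(u_2+z)-q(u_1-z)\big)\sim\Big(1-\frac{b_2}{b_1}\Big)\eps uq(u)\ge\frac{cQ(u)^{1-\vartheta}}{\log Q(u)} .
\]
So \eqref{eq-cost}, \eqref{eq-Gbound} and \eqref{eq-finecost} give $J_1+J_2=o(\oF(u_1)\oF(u_2))$. Proposition \ref{prop-two} and \eqref{eq-bern} yield $\Gamma(u)\to0$.

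(c) For $b_1=b_2$ we have $K(1/2)=2\lambda_1^2p(1-p)/(\mu_1+\mu_2)^2$. The upper bound follows from \eqref{eq-bern} and Lemma \ref{lem-upper}, letting $r\uparrow1/2$ in case (i). If $\beta=0$, the interval $[\varrho b_1,b_2]$ is the single point $1/2$, and Lemma \ref{lem-lower} gives the lower bound as in the proof of Theorem \ref{thm-exact}. If $\beta>0$ and $p=1/2$, then Theorem \ref{thm-exact} applies and $K$ is decreasing.
\end{proof}

\subsection{Proofs for Section \ref{S4}}

We use two classical inequalities for a sum $S$ of independent variables $\xi_k$; see \cite{Petrov}. If the $\xi_k$ are centred and $s^2=\operatorname{Var}S>0$, the distribution function of $S/s$ differs from the standard normal one by at most $s^{-3}\sum_k\EE|\xi_k|^3$ (Berry--Esseen). If $n\ge1$ of the $\xi_k$ give mass at most $1-\eta$ to every interval of length $l$, then $S$ gives mass at most $C(n\eta)^{-1/2}$ to every such interval (Kolmogorov--Rogozin).

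\begin{proof}[Proof of Theorem \ref{thm-light}]
Put $D=b_2R_1-b_1R_2$, so that $R_1=b_1R+D$ and $R_2=b_2R-D$. By (L), $D(t)$ is the sum of $(a-b_1)x$ over the claims $(a,x)$ up to time $t$. For the deterministic switch $D=0$. For the Bernoulli switch, $R_1$ and $R_2$ are independent and $R_i$ is distributed as $R(b_i\,\cdot)$. This gives the limits $C_0$ and $C_0^2$.

Let $\tilde\PP$ be the measure with density process $e^{\kappa R(t)}$. Under $\tilde\PP$ the process $R$ is compound Poisson with drift, has positive mean and has some exponential moments. The splits keep their laws and remain independent of the times and sizes.

\emph{Lower bound, uniformly in the switch.} For $k>0$ let $\sigma$ be the first time at which $R$ exceeds $u+k/b_2$. If $|D(\sigma)|\le k$, both components are ruined, so
\[
\Psi_\wedge\ge\tilde\EE\big[e^{-\kappa R(\sigma)};|D(\sigma)|\le k\big].
\]
By the law of large numbers and tightness of the overshoot, there is an $M$, independent of $k$ and of the switch, such that for large $u$ the following event has $\tilde\PP$-probability at least $1/2$. The overshoot is at most $M$, the sizes up to time $\sigma$ satisfy $\sum x^2\le Mu$, and those of each source satisfy $\sum x^3\le M\sum x^2$.

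Condition on times, sources and sizes in this event. Then $D(\sigma)$ is a sum of independent centred variables with total variance $s^2\le Mu$, whose third absolute moments add up to at most $Ms^2$. If $s\le k/2$, Chebyshev's inequality gives $|D(\sigma)|\le k$ with probability at least $3/4$. Otherwise the Berry--Esseen inequality gives probability at least $(k/10-2M)/s$. Taking $k=20M+10$, we obtain $\Upsilon_\wedge^*(u)\ge cu^{-1/2}e^{-\kappa u}$.

\emph{Upper bound.} Fix an admissible switch that is neither deterministic nor Bernoulli. Since it is not Bernoulli, strict convexity of $a\mapsto e^{\kappa ax}$ gives $\EE[e^{\kappa R_i(1)}]<1$ for $i=1,2$. Choose $0<\xi<\min\{\kappa,\kappa'-\kappa\}$ with $\EE[e^{(\kappa+\xi)R_i(1)}]\le1$ for both $i$. Then $\PP(\sup_tR_i(t)>y)\le e^{-(\kappa+\xi)y}$ for $y\ge0$.

Now let $\sigma$ be the first time at which some component is ruined, and put $\mathbf Y=\bR(\sigma)-\bu$. At most one $Y_i$ is negative. The strong Markov property and the change of measure give
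\[
e^{\kappa u}\Psi_\wedge\le\tilde\EE\big[e^{-\kappa(Y_1+Y_2)-(\kappa+\xi)(Y_1^-+Y_2^-)}\big]\le\tilde\EE\big[e^{-\xi\|\mathbf Y\|_1}\big].
\]
With a fixed positive probability no claim arrives in $(\sigma,\sigma+1]$. Also $\|\bR(t)-\bu\|_1$ dominates both $|R(t)-u|$ and $|D(t)|$. Therefore
\[
e^{\kappa u}\Psi_\wedge\le C\int_0^\infty\tilde\EE\big[e^{-\xi|R(t)-u|/2}\,e^{-\xi|D(t)|/2}\big]\diff t .
\]
The integrand is at most $e^{-\xi u/2}\,\tilde\EE[e^{\xi R(t)/2}]\le e^{-\xi u/2+Ct}$. So for small fixed $\nu>0$ the times $t\le\nu u$ contribute an exponentially small amount.

Some source has a non-degenerate split. Choose $x_1>0$ which its claims exceed with positive probability, and let $N'$ count its claims above $x_1$ in $[0,\nu u]$. For $t>\nu u$, the Kolmogorov--Rogozin inequality bounds the conditional expectation of $e^{-\xi|D(t)|/2}$, given times, sources and sizes, by $C(1+N')^{-1/2}$. Since $R$ is transient, its expected occupation times of unit intervals are uniformly bounded. Thus $\int_0^\infty\tilde\EE[e^{-\xi|R(t)-y|/2}]\diff t$ is bounded in $y$. By the Markov property at time $\nu u$, the times $t>\nu u$ contribute at most $C\,\tilde\EE[(1+N')^{-1/2}]$. This is at most $Cu^{-1/2}$, because $N'$ is Poisson with mean proportional to $u$.
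\end{proof}

\end{document}
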